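\documentclass{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\KK}{\mathcal K}
\newcommand{\SL}{\mathcal S}
\newcommand{\V}{\mathcal V}
\newcommand{\M}{\mathcal M}
\newcommand{\NN}{\mathcal N}
\newcommand{\D}{\mathcal D}
\newcommand{\Dem}{\mathbin{\underline{\vartriangle}}}
\newcommand{\hm}{\mathbin{\widehat{\ominus}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\wsha}{wsha}

\begin{document}

\title[The best difference of convex sets]{The best difference of convex
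sets for dual conditions of global weak sharp minimality}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Uderzo's condition for global weak sharp minimality of a quasidifferentiable
function uses the Demyanov difference of convex sets, but only through a few
algebraic rules. We ask whether another difference obeying these rules gives
a better condition. In a Banach space of dimension at least three it does
not: every such difference contains the Demyanov difference. In the plane
there is instead a continuum of minimal differences below Demyanov's, and one
of them is the least linearly covariant difference. As a consequence, the
Michel--Penot subdifferential is the least convex-valued subdifferential of
quasidifferentiable functions with a sum rule and the natural normalizations
if and only if the dimension is not two.
\end{abstract}

\maketitle

\section{Introduction and motivations}

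Let $\X\ne\{0\}$ be a real Banach space and let $f:\X\to\R$ be lower
semicontinuous (l.s.c.) and bounded from below. The problem
$$
   \min_{x\in\X}f(x) \leqno(\mathcal P)
$$
has \emph{global weak sharp minimizers} if its solution set $\Argmin(f)$ is
nonempty and, for some $\sigma>0$,
$$
   \sigma\dist(x,\Argmin(f))\le f(x)-\inf f,\qquad\forall x\in\X
$$
(see \cite{BF,NZ}). The supremum of these $\sigma$ is written $\wsha(f)$.

We denote by $\KK$ the family of nonempty weak$^*$ compact convex subsets of
$\X^*$, by $\varsigma(\cdot,A)$ the support function of $A\in\KK$, by
$B(x,r)$ a closed ball, and by $[r]_+$ the number $\max\{r,0\}$. The sets
$A+B$ and $A-B$ are formed elementwise. A function $f$ is
\emph{quasidifferentiable} (q.d.) at $x$ if its directional derivative exists
and has the form $f'(x;\cdot)=\varsigma(\cdot,A)-\varsigma(\cdot,B)$ with
$A,B\in\KK$. The \emph{Demyanov difference} \cite{Dem,DR} turns this pair
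into the single set
$$
  A\Dem B=\partial^\circ\big(\varsigma(\cdot,A)-\varsigma(\cdot,B)\big)(0),
$$
where $\partial^\circ$ is the Clarke subdifferential. Uderzo
\cite[Theorem 4.1]{U} proved that $\wsha(f)\ge\tau>0$ whenever $f$ is
everywhere q.d.\ and these sets stay at distance at least $\tau$ from the
origin outside $\Argmin(f)$. He notes that convex sets can be subtracted in
several ways, and his proof uses $\Dem$ only through the rules listed in
\cite[Lemma 3.3]{U}. We take those rules as a definition.

\begin{definition}\label{def:adm}
An operation $\ominus:\KK\times\KK\to\KK$ is an \emph{admissible difference}
if, for all $A,B,C,D\in\KK$,
\begin{itemize}
\item[(A1)] $A+D=B+C$ implies $A\ominus B=C\ominus D$;
\item[(A2)] $(A+C)\ominus(B+D)\subseteq(A\ominus B)+(C\ominus D)$;
\item[(A3)] $A\ominus\{0\}=A$;
\item[(A4)] $A\ominus B\subseteq A-B$.
\end{itemize}
It is \emph{covariant} under an automorphism $L$ of $\X$ if
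$L^*A\ominus L^*B=L^*(A\ominus B)$ for all $A,B$, and simply covariant if this
holds for every $L$. It is \emph{antisymmetric} if
$B\ominus A=-(A\ominus B)$ for all $A,B$. We say that $\ominus$
\emph{contains} $\ominus'$ if $A\ominus B\supseteq A\ominus'B$ for all $A,B$.
\end{definition}

These are items (1), (4), (5) and (6) of \cite[Lemma 3.3]{U}; the other two
follow from them. No continuity of $\ominus$ is required.

\begin{example}
The elementwise difference $A-B$ violates (A1). The Minkowski--Pontryagin
difference $\{x^*:x^*+B\subseteq A\}$ may be empty. In $\R^n$, the difference
of the Steiner points of $A$ and $B$ satisfies every rule except (A3).
\end{example}

\begin{example}\label{ex:line}
Let $\X=\R$, $A=[a-r,a+r]$ and $B=[b-s,b+s]$. Then $A\Dem B$ is the interval
with centre $a-b$ and radius $|r-s|$. The interval with the same centre and
radius $[r-s]_+$ defines a strictly smaller admissible difference.
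\end{example}

Each admissible difference yields a sufficient condition for global weak
sharp minimality, and a smaller difference yields a better condition. This
raises the question studied here: \emph{is the Demyanov difference the best
possible choice?} The answer depends only on the dimension.

\begin{itemize}
\item If $\dim\X\ge3$, finite or infinite, every admissible difference
contains $\Dem$ (Theorem \ref{thm:main}).
\item If $\dim\X=2$, there is no least admissible difference, and $\Dem$
contains an explicit family $(\ominus_\lambda)_{0\le\lambda\le1}$ of minimal
ones. Among covariant admissible differences there is a least one, namely
$\ominus_{1/2}$ (Theorem \ref{thm:plane} and Corollary \ref{cor:minimal}). It
detects weak sharp minimizers that $\Dem$ misses.
\end{itemize}

Particular differences of convex sets are compared in \cite{DR,RA}. Finer
objects than $A\Dem B$ have been obtained by leaving $\KK$: the directed sets
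of Baier and Farkhi \cite{BaF}, whose visualization is generally nonconvex and
has $A\Dem B$ as its convex hull, and the families of convex sets in
\cite{G,NU}. Demyanov and Jeyakumar \cite{DJ} looked for small convex
subdifferentials by means of convexificators, which are not uniquely
determined by the function. The closest minimality theorems we know are those
of Ioffe \cite{I84,I12} for the approximate and Clarke subdifferentials. They
assume that the subdifferential is upper semicontinuous in the base point,
which allows information to be imported from nearby points. The construction
based on $\Dem$, which is the Michel--Penot subdifferential \cite{MP} of a
q.d.\ function, lacks that property, and Definition \ref{def:adm} involves no
base point at all. We know of no earlier minimality theorem for it under
algebraic rules alone, nor of an earlier appearance of the operations
$\ominus_\lambda$.

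Section \ref{sec:2} rewrites admissible differences in terms of support
functions and records the resulting condition for weak sharp minimality.
Section \ref{sec:3} prepares the tools and constructs the planar differences.
The main results are stated, proved and discussed in Section \ref{sec:4}.

\section{Global weak sharp minimality via admissible differences}\label{sec:2}

Let $\SL$ be the cone of continuous sublinear functions on $\X$, that is, of
support functions of members of $\KK$, and let $\V=\SL-\SL$. The space $\V$ is
a vector lattice, since $[p-q]_+=\max\{p,q\}-q$.

\begin{proposition}\label{pro:T}
The formula
$T\big(\varsigma(\cdot,A)-\varsigma(\cdot,B),v\big)=\varsigma(v,A\ominus B)$
is an order preserving bijection between admissible differences and functions
$T:\V\times\X\to\R$ such that
\begin{itemize}
\item[(T1)] $T(h,\cdot)$ is sublinear for every $h\in\V$;
\item[(T2)] $T(\cdot,v)$ is subadditive for every $v\in\X$;
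\item[(T3)] $p(v)-q(v)\le T(p-q,v)\le p(v)+q(-v)$ for all $p,q\in\SL$ and
$v\in\X$.
\end{itemize}
\end{proposition}

\begin{proof}
By (A1), $T$ is well defined, and (T1) is clear. Rules (A2) and (A4) are (T2)
and the upper bound in (T3). The lower bound follows from (A3) and (T2), as
$p(v)=T(p,v)\le T(p-q,v)+q(v)$. Conversely, (T1) and (T3) give
$T(h,\cdot)\in\SL$ and $T(p,\cdot)=p$, so the formula defines an operation
satisfying (A1)--(A4).
\end{proof}

We call $T$ the \emph{support form} of $\ominus$. Covariance under $L$ reads
$T(h\circ L,v)=T(h,Lv)$, and antisymmetry reads $T(-h,-v)=T(h,v)$. By the
definition of the Clarke derivative and the homogeneity of $h$, the support
form of $\Dem$ is
\begin{equation}\label{eq:TD}
   T_{\Dem}(h,v)=\sup_{x\in\X}\,[h(x+v)-h(x)].
\end{equation}

If $f'(x;\cdot)=\varsigma(\cdot,A)-\varsigma(\cdot,B)$, put
$\D^\ominus f(x)=A\ominus B$. For an everywhere q.d.\ function put
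$$
   \tau_\ominus(f)=\inf_{x\notin\Argmin(f)}\dist(0,\D^\ominus f(x)).
$$
The next statement is \cite[Theorem 4.1]{U} with $\ominus$ in place of $\Dem$,
and the argument is essentially the one given there.

\begin{theorem}\label{thm:crit}
Let $\ominus$ be admissible and let $f:\X\to\R$ be l.s.c., bounded from below
and everywhere q.d. If $\tau_\ominus(f)>0$, then $f$ has global weak sharp
minimizers and $\wsha(f)\ge\tau_\ominus(f)$.
\end{theorem}

\begin{proof}
Let $x\in\X$ and $0<\sigma<\tau_\ominus(f)$. Ekeland's variational principle
provides a point $\bar x$ which minimizes $f+\sigma\|\cdot-\bar x\|$ and
satisfies $\sigma\|x-\bar x\|\le f(x)-f(\bar x)$. By (T3),
$$
  \varsigma(v,\D^\ominus f(\bar x))\ge f'(\bar x;v)\ge-\sigma\|v\|,
  \qquad\forall v\in\X.
$$
Hence the sum of $\D^\ominus f(\bar x)$ and the dual ball of radius $\sigma$
contains $0$. This forces $\bar x\in\Argmin(f)$, and the assertion follows.
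\end{proof}

\section{Selected tools of Convex Analysis}\label{sec:3}

\subsection{Linear minorants and their carriers}

Our aim is to bound support forms from below. The first lemma allows us to
assume for this purpose that they are sublinear in both variables, like the
support functions of Ioffe's fans \cite{I81}.

\begin{lemma}\label{lem:hom}
Every support form $T$ dominates a support form $\widetilde T$ which is
sublinear in its first variable and is covariant under every $L$ under which
$T$ is.
\end{lemma}

\begin{proof}
By subadditivity and (T3),
$\widetilde T(h,v)=\lim_nT(nh,v)/n=\inf_nT(nh,v)/n$ exists. It inherits
(T1)--(T3) and covariance, and $\widetilde T(th,v)=t\widetilde T(h,v)$ for
rational $t\ge0$. By (T2) and (T3), $t\mapsto\widetilde T(th,v)$ is Lipschitz,
so this holds for all $t\ge0$.
\end{proof}

In the rest of this subsection $T$ is a support form which is sublinear in
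both variables. Its \emph{linear minorants} at $v$ form the set
$$
   \M(v)=\{\ell:\V\to\R\ :\ \ell\text{ is linear and }\ell\le T(\cdot,v)\}.
$$
We have $\M(tv)=t\M(v)$ for $t>0$. By (T3), the evaluation $h\mapsto h(v)$
belongs to $\M(v)$, and
\begin{equation}\label{eq:two}
   -p(-v)\le\ell(p)\le p(v),\qquad\forall\ell\in\M(v),\ \forall p\in\SL.
\end{equation}
In particular, $\ell(x^*)=\langle x^*,v\rangle$ for $x^*\in\X^*$, and
$\ell(p)=0$ if $p(v)=p(-v)=0$.

A \emph{cone} will always mean a convex cone generated by finitely many
vectors on which some element of $\X^*$ is strictly positive. A linear
functional $\ell$ on $\V$ is \emph{carried} by the cone $K$ if $\ell(p)=0$ for
every $p\in\SL$ vanishing on $K$. It is then carried by every larger cone.

\begin{lemma}[Splitting]\label{lem:split}
Every $\ell\in\M(v_1+v_2)$ can be written as $\ell_1+\ell_2$ with
$\ell_i\in\M(v_i)$. Any cone which carries $\ell$ and contains $v_1,v_2$ also
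carries $\ell_1$ and $\ell_2$.
\end{lemma}

\begin{proof}
By (T1), the sublinear function $(h_1,h_2)\mapsto T(h_1,v_1)+T(h_2,v_2)$
dominates $(h,h)\mapsto\ell(h)$ on the diagonal of $\V\times\V$. A
Hahn--Banach extension has the form $\ell_1(h_1)+\ell_2(h_2)$, with $\ell_i$
as required. If $p\in\SL$ vanishes on a cone as in the statement, then the
numbers $\ell_i(p)\le p(v_i)=0$ have sum zero, so both vanish.
\end{proof}

\begin{lemma}[Localization]\label{lem:loc}
Let $K$ be a cone and let $h\in\V$ vanish on a neighbourhood of
$K\setminus\{0\}$. Then $h=p-q$, where $p,q\in\SL$ are nonnegative and vanish
on a neighbourhood of $K\setminus\{0\}$. In particular, $\ell(h)=0$ for every
$\ell$ carried by $K$.
\end{lemma}

\begin{proof}
The unit vectors of $K$ form a compact set. So there is $\epsilon>0$ such that
$h(x)=0$ whenever $\dist(x,K)\le2\epsilon\|x\|$. Take $x^*\in\X^*$ of norm one
and strictly positive on $K\setminus\{0\}$, and set
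$\rho=\dist(\cdot,K)-\epsilon x^*\in\SL$. Then $\rho(x)\ge\epsilon\|x\|$ where
$h(x)\ne0$, while $\rho\le-\epsilon'\|\cdot\|$ on $K$ for some $\epsilon'>0$.
Write $h=p_0-q_0$ with $p_0,q_0\in\SL$. For large $M$, both $p_0+M\rho$ and
$q_0+M\rho$ are positive where $h\ne0$ and negative on $K\setminus\{0\}$. Take
$p=[p_0+M\rho]_+$ and $q=[q_0+M\rho]_+$.
\end{proof}

The next lemma is the key to the higher dimensional case. By repeated
splitting along a segment, it produces a minorant at a point $v_s$ which is
small on a ``tent'' of height one with peak at $v_s$.

\begin{lemma}\label{lem:tent}
Let $u,w,e\in\X$ be linearly independent. Let $w^*,e^*\in\X^*$ take on
$(u,w,e)$ the values $(0,1,0)$ and $(0,0,1)$, respectively. Put
$$
    v_t=u+w+te,\qquad \varphi_t=e^*-tw^*.
$$
For every integer $n\ge2$ there are $s\in[0,1]$, a function $k\in\SL$ with
$0\le k\le n^2|\varphi_s|$, and $m\in\M(v_s)$ carried by $\cone\{v_0,v_1\}$,
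such that
$$
    m([w^*-k]_+)\le\frac3{n-1}.
$$
\end{lemma}

\begin{proof}
Put $d=1/n$, $t_j=jd$, $s_j=t_j-d^2$ and $R_t=[\varphi_t]_+$. Note that
$\varphi_t(v_s)=s-t$ and $(1+d)v_{t_j}=v_{s_j}+d\,v_{t_{j+1}}$. Let $\ell_1$
be the evaluation at $v_{t_1}$. Lemma \ref{lem:split} gives successively, for
$j=1,\dots,n-1$,
$$
  (1+d)\ell_j=m_j+d\,\ell_{j+1},\qquad m_j\in\M(v_{s_j}),\quad
  \ell_{j+1}\in\M(v_{t_{j+1}}),
$$
with all functionals carried by $\cone\{v_0,v_1\}$. By \eqref{eq:two}, the
numbers $a_j=\ell_j(R_{t_{j-1}})/d$ lie in $[0,1]$, and moreover
$\ell_j(R_{t_j})=0$, $\ell_{j+1}(R_{t_{j-1}})\ge0$ and $m_j(R_{s_j})=0$.
Therefore
$$
   m_j(R_{t_{j-1}})\le(1+d)d\,a_j,\qquad m_j(R_{t_j})=-d^2a_{j+1}.
$$
Let $\alpha=d-d^2$, $\beta=d^2\le\alpha$ and
$k_j=\max\{-\varphi_{s_j}/\alpha,\ \varphi_{s_j}/\beta\}$. Then
$0\le k_j\le n^2|\varphi_{s_j}|$. On the open half-space $\{w^*>0\}$,
$$
  [w^*-k_j]_+=\frac1\alpha R_{t_{j-1}}
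  -\Big(\frac1\alpha+\frac1\beta\Big)R_{s_j}+\frac1\beta R_{t_j}.
$$
Indeed, where $w^*=1$ both sides are the tent function of $e^*$ with support
$[t_{j-1},t_j]$ and value one at $s_j$. By Lemma \ref{lem:loc},
$$
  m_j([w^*-k_j]_+)\le\frac{1+d}{1-d}\,a_j-a_{j+1}
  \le a_j-a_{j+1}+\frac2{n-1}.
$$
The $n-1$ right-hand sides add up to at most $3$, so some $j$ gives the
assertion.
\end{proof}

\subsection{A family of differences in the plane}

Let $\X=\R^2$ and $h\in\V$. On every line, $h$ is a difference of convex
functions. Hence $h$ is differentiable off countably many rays, and
$\nabla h$ is bounded, constant along rays and continuous on its domain. For
$\lambda\in[0,1]$ put $T_\lambda(h,0)=0$ and, for $v\ne0$,
\begin{equation}\label{eq:Tl}
  T_\lambda(h,v)=\sup_{\substack{x+y=v\\ \det(x,y)>0}}
  \big\langle\lambda\nabla h(x)+(1-\lambda)\nabla h(y),\,v\big\rangle,
\end{equation}
where $x,y$ range over points of differentiability of $h$. By the chain rule,
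\begin{equation}\label{eq:cov}
  T_\lambda(h\circ L,v)=
  \begin{cases}T_\lambda(h,Lv)&\text{if }\det L>0,\\
  T_{1-\lambda}(h,Lv)&\text{if }\det L<0.\end{cases}
\end{equation}
Since the range of the supremum moves with $v$, convexity in $v$ needs a proof.

\begin{proposition}\label{pro:family}
Each $T_\lambda$ is the support form of an admissible difference
$\ominus_\lambda$ contained in $\Dem$.
\end{proposition}

\begin{proof}
Let $\mathcal R$ be the set of $\theta\in\R$ such that $h$ is differentiable
at $(\cos\theta,\sin\theta)$. For $v\ne0$ with polar angle $\theta_v$, and for
$\theta\in\mathcal R$, put
$d_v(\theta)=\langle\nabla h(\cos\theta,\sin\theta),v\rangle$. By Euler's
identity $\langle\nabla h(x),x\rangle=h(x)$, the values $d_v(\theta_v)=h(v)$
and $d_v(\theta_v\pm\pi)=-h(-v)$ extend $d_v$ continuously. Hence
\begin{equation}\label{eq:ang}
  T_\lambda(h,v)=\sup\{\lambda d_v(\theta)+(1-\lambda)d_v(\theta'):\
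  \theta\le\theta_v\le\theta'\le\theta+\pi\},
\end{equation}
with angles in the extended domain of $d_v$. The supremum does not change if
the inequalities are made strict and the angles are restricted to a dense
subset of $\mathcal R$. This gives (T2). Taking $\theta=\theta'=\theta_v$
gives $T_\lambda(h,v)\ge h(v)$. Since $T_\lambda\le T_{\Dem}$, (T3) follows.

Positive homogeneity in $v$ is clear. To prove subadditivity, let $v=v_1+v_2$,
first with $v_1,v_2$ independent. By \eqref{eq:cov} we may assume
$v_1=(1,-1)$ and $v_2=(1,1)$, so that $\theta_v=0$. For $t\in[0,1]$ let
$\omega_t\in[0,\pi/4]$ be the angle of $v_2+tv_1$; the angle of $v_1+tv_2$ is
$-\omega_t$. Define
$$
 \big(\Theta^t_1(\theta),\Theta^t_2(\theta)\big)=
 \begin{cases}
  (-\pi/4,\ \min\{\theta,-\omega_t\})&\text{if }-\pi/4<\theta<0,\\
  (\max\{\theta,\omega_t\},\ \pi/4)&\text{if }0<\theta<\pi/4,\\
  (\theta,\theta)&\text{if }\pi/4\le\theta\le3\pi/4,
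 \end{cases}
$$
and extend to $\R\setminus\pi\mathbb Z$ by
$\Theta_i^t(\theta+\pi)=\Theta_i^t(\theta)+\pi$. For $\theta\in\mathcal R$
with $0<|\theta|<\pi$ we claim that
\begin{equation}\label{eq:int}
  d_v(\theta)=\int_0^1\big[d_{v_1}(\Theta_1^t(\theta))
  +d_{v_2}(\Theta_2^t(\theta))\big]\,dt.
\end{equation}
In the third case this is obvious. In the first, $\theta$ is the angle of
$x=v_1+rv_2$ with $0<r<1$, and the integral equals
$$
  h(v_1)+\big(h(x)-h(v_1)\big)+(1-r)\langle\nabla h(x),v_2\rangle
  =\langle\nabla h(x),v\rangle.
$$
The second case is symmetric. The opposite directions are handled by applying
the same computation to $-h(-\,\cdot)$.

The maps $\Theta_i^t$ are nondecreasing and commute with translation by $\pi$.
From this and their definition, $\theta<0<\theta'<\theta+\pi$ implies
$$
  \Theta_i^t(\theta)\le\theta_{v_i}\le\Theta_i^t(\theta')
  \le\Theta_i^t(\theta)+\pi,\qquad i=1,2.
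$$
So \eqref{eq:ang} and \eqref{eq:int} give
$T_\lambda(h,v)\le T_\lambda(h,v_1)+T_\lambda(h,v_2)$.

Together with (T3), this yields
$|T_\lambda(h,v)-T_\lambda(h,v')|\le C\|v-v'\|$ for independent $v,v'$, with
$C$ depending only on $h$. Passing through a third vector, the same holds for
all $v,v'$. Subadditivity thus extends to dependent pairs by continuity.
\end{proof}

We also let $\hm$ be the admissible difference with support form
$\widehat T=\frac12(T_0+T_1)$. Note that $T_1(h,v)$ and $T_0(h,v)$ are the
suprema of $\langle\nabla h,v\rangle$ over the two open half-planes bounded by
$\R v$. Thus $\widehat T$ is the mean of these suprema, whereas $T_{\Dem}$ is
their maximum. By \eqref{eq:cov}, $\ominus_{1/2}$ and $\hm$ are covariant.
Since $T_1(-h,-v)=T_0(h,v)$, the difference $\hm$ is also antisymmetric.

\section{Best conditions in Banach spaces}\label{sec:4}

\subsection{Spaces of dimension at least three}

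\begin{theorem}\label{thm:main}
Let $\X$ be a Banach space with $\dim\X\ge3$ and let $\ominus$ be an
admissible difference. Then
$$
    A\Dem B\subseteq A\ominus B,\qquad\forall A,B\in\KK.
$$
In particular, $\tau_\ominus(f)\le\tau_{\Dem}(f)$ for every everywhere q.d.\
function $f$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:hom} we may assume that the support form $T$ is sublinear in
both variables. Steps 1--3 prove the following statement:
\begin{equation}\label{eq:claim}
 \text{if $u,w$ are independent and $h\in\V$ vanishes near $u$, then }
 T(h,w)\ge0.
\end{equation}

\emph{Step 1: three minorants.} Choose $e$ outside the span of $u,w$, and put
$w_t=w+te$ and $\kappa=\|w\|+\|e\|$. By Lemma \ref{lem:loc}, $h=p-q$ with
$p,q\in\SL$ nonnegative and vanishing near $u$. Replacing $u$ by a large
positive multiple, we may assume that $p=q=0$ on $B(u,2\kappa)$. Then $p$ and
$q$ vanish on $K'=\cone\{u,u+w_0,u+w_1\}$. Set
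$$
    C=\max_{0\le t\le1}q(-2u-w_t)\ge0.
$$
Now fix $n\ge2$ and apply Lemma \ref{lem:tent} to $n^2u,w,e$, so that
$v_t=n^2u+w_t$. We obtain $s$, $k$ and $m\in\M(v_s)$. Put
$$
    g=w^*-k,\qquad K=\cone\{u,v_0,v_1,w_s\},\qquad z=2u+w_s.
$$
Split first along $v_s=(n^2-1)u+(u+w_s)$ and then along $2(u+w_s)=z+w_s$:
\begin{align*}
  m&=m'+m'', & m'&\in\M((n^2-1)u), & m''&\in\M(u+w_s),\\
  2m''&=\ell'+\ell, & \ell'&\in\M(z), & \ell&\in\M(w_s).
\end{align*}
By Lemma \ref{lem:split}, $m''$ is carried by both $K'$ and $K$, and $\ell'$
is carried by $K$. Hence $m''(h)=0$. Since $z\in K'$, we also have
$\ell'(p)\le p(z)=0$. Consequently
\begin{equation}\label{eq:s1}
    T(h,w_s)\ge\ell(h)=-\ell'(h)\ge\ell'(q).
\end{equation}

\emph{Step 2: two estimates for $\ell'$.} The function $k$ vanishes on the
span of $u$ and $w_s$. So $m'$, $\ell'$ and $\ell$ all vanish at $k$, by
\eqref{eq:two}. We have $[g]_+=\max\{w^*,k\}-k$, and the sublinear function
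$\max\{w^*,k\}$ vanishes at $-u$ and at $-w_s$. The lower bound in
\eqref{eq:two} gives $m'([g]_+)\ge0$ and $\ell([g]_+)\ge0$. Therefore
\begin{equation}\label{eq:s2}
    \ell'([g]_+)\le2m([g]_+)\le\frac6{n-1}.
\end{equation}
Similarly, $[Cg+q]_+=\max\{Cw^*+q,\,Ck\}-Ck$. The maximum is sublinear, and it
vanishes at $-z$ because $q(-z)\le C$. Hence
\begin{equation}\label{eq:s3}
    \ell'([Cg+q]_+)\ge0.
\end{equation}

\emph{Step 3: localization.} We check that each $x\in K\setminus\{0\}$ has a
neighbourhood on which $g>0$ or one on which $q=0$. Write $x=au+bv_t+cw_s$
with $a,b,c\ge0$ and $t\in[0,1]$. Then $|\varphi_s(x)|\le b$, so
$g(x)\ge b+c-n^2b$. If $g(x)>0$, continuity suffices. Otherwise
$b+c\le n^2b$, and
$$
   \|x-(a+n^2b)u\|=\|bw_t+cw_s\|\le\kappa(a+n^2b).
$$
Thus $x$ is a positive multiple of a point of $B(u,\kappa)$, and $q$ vanishes
near $x$.

It follows that $[Cg+q]_+=C[g]_++q$ on a neighbourhood of $K\setminus\{0\}$.
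By Lemma \ref{lem:loc} and \eqref{eq:s1}--\eqref{eq:s3},
$$
   T(h,w_s)\ge\ell'(q)\ge-C\ell'([g]_+)\ge-\frac{6C}{n-1}.
$$
If $\Lambda$ is a Lipschitz constant of $T(h,\cdot)$, then
$T(h,w)\ge-6C/(n-1)-\Lambda\|e\|$. As $C$ does not depend on $n$, we get
$T(h,w)\ge-\Lambda\|e\|$. The vector $e$ can be taken arbitrarily small, which
proves \eqref{eq:claim}.

\emph{Step 4: arbitrary functions.} Let $h=p-q$ with any $p,q\in\SL$. By
\eqref{eq:TD}, we must show that $T(h,w)\ge h(x+w)-h(x)$ for all $x,w$. By
continuity we may take $x,w$ independent. For all but countably many
$t\in[0,1]$, the point $u=x+tw$ satisfies $p'(u;-w)=-p'(u;w)$. Fix such a
point. For $r>0$ let $p_r\in\SL$ be the supremum of all subgradients of $p$ at
points of $B(u,r)$, and define $q_r$ likewise. Then $p_r=p$ and $q_r=q$ on
$B(u,r)$. By \eqref{eq:claim}, (T2) and (T3),
$$
   0\le T(h+q_r-p_r,w)\le T(h,w)+q_r(w)+p_r(-w).
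$$
Now $q_r(w)=\sup_{y\in B(u,r)}q'(y;w)$ tends to $q'(u;w)$ as $r\to0$, because
$q'(\cdot\,;w)$ is upper semicontinuous. Likewise $p_r(-w)\to-p'(u;w)$. Hence
$T(h,w)\ge h'(x+tw;w)$ for almost every $t\in[0,1]$, and integration completes
the proof.
\end{proof}

\begin{remark}
In dimension at least three, Theorem \ref{thm:main} gives a definition of the
Demyanov difference that mentions neither derivatives nor exposed points: it
is the least operation satisfying (A1)--(A4). Its covariance, antisymmetry and
homogeneity need not be postulated. We do not assert that it is the only such
operation, and we do not know whether (A4) can be omitted.
\end{remark}

\subsection{The plane}

In dimension two the condition of \cite{U} can be improved, even for piecewise
affine functions.

\begin{example}\label{ex:plane}
On the Euclidean plane let
$$
   h(x)=-5x_1-4x_2+6\,[\,x_1-|x_2|\,]_+,\qquad f=[h+1]_+.
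$$
Outside $\Argmin(f)=\{h\le-1\}$, $f$ agrees locally with $h+1$. The gradient
of $h$ takes the values $a=(-5,-4)$, $b=(1,2)$ and $c=(1,-10)$, and
$\D^{\Dem}f(0)$ is the triangle with these vertices. Since $2a+9b+c=0$, we
have $\tau_{\Dem}(f)=0$.

Let $v=(0,1)$. On $\{x_1<0\}$ we have $\langle\nabla h,v\rangle=-4$, while on
$\{x_1>0\}$ the largest value of $\langle\nabla h,v\rangle$ is $2$. So
\begin{equation}\label{eq:ex}
    T_\lambda(h,v)=6\lambda-4.
\end{equation}
Let $\ominus$ be $\ominus_{1/2}$ or $\hm$. Then
$\varsigma(v,\D^\ominus f(0))=-1$, whence $\dist(0,\D^\ominus f(0))\ge1$. At
any other $x\notin\Argmin(f)$, the set $\D^\ominus f(x)\subseteq\D^{\Dem}f(x)$
lies in a side of the triangle. The lines through the sides have distances
$1/\sqrt2$, $1$ and $9/\sqrt2$ from the origin. Theorem \ref{thm:crit}
therefore gives $\wsha(f)\ge1/\sqrt2$.

If $f$ is regarded as a function on $\R^3$ which ignores the third variable,
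then by Theorem \ref{thm:main} no admissible difference detects its weak sharp
minimizers.
\end{example}

The next theorem shows that formula \eqref{eq:Tl} is forced, once the
operation is required not to depend on the choice of coordinates.

\begin{theorem}\label{thm:plane}
Let $\ominus$ be an admissible difference for $\X=\R^2$.
\begin{itemize}
\item[(a)] If $\ominus$ is covariant under all $L$ with $\det L>0$, it
contains $\ominus_\lambda$ for some $\lambda\in[0,1]$.
\item[(b)] If $\ominus$ is covariant, it contains $\ominus_{1/2}$.
\item[(c)] If $\ominus$ is covariant and antisymmetric, it contains $\hm$.
\end{itemize}
\end{theorem}

\begin{proof}
We begin with (a). By Lemma \ref{lem:hom}, assume that $T$ is sublinear in
both variables. Put $w_s=(1,s)$ and $\varphi_t(x)=x_2-tx_1$. We say that a
functional is carried by $[a,b]$ if it is carried by $\cone\{w_a,w_b\}$. Let
$\NN(s)$ consist of the elements of $\M(w_s)$ carried by some compact
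interval.

Measures below are finite, compactly supported Borel measures on $\R$,
nonnegative unless called signed, and $\|\mu\|$ is the total variation. Put
$$
  P_\mu=\int[\varphi_t]_+\,d\mu(t),\qquad
  Q_\mu=\int[-\varphi_t]_+\,d\mu(t),\qquad I_s(\mu)=\int|s-t|\,d\mu(t).
$$
Since $P_\mu-Q_\mu$ is linear, for $\ell\in\NN(s)$ we may define
$$
   \pi_\ell(\mu)=P_\mu(w_s)-\ell(P_\mu)=Q_\mu(w_s)-\ell(Q_\mu)\ge0.
$$

\emph{Step 1: the parameter $\lambda$.} In this step $\ell\in\NN(s)$, the
measure $\mu$ lives on $(-\infty,s]$, and $\nu$ lives on $[s,\infty)$. On
$\{x_1>0\}$ we have $Q_\mu+P_\nu=\max\{Q_\mu,P_\nu\}$, and both summands
vanish at $w_s$. Lemma \ref{lem:loc} and \eqref{eq:two} give
\begin{equation}\label{eq:max}
  \pi_\ell(\mu)+\pi_\ell(\nu)=-\ell(\max\{Q_\mu,P_\nu\})
  \le\max\{I_s(\mu),I_s(\nu)\}.
\end{equation}
Hence
\begin{equation}\label{eq:lambda}
   \lambda=\sup\frac{\pi_\ell(\mu)}{I_s(\mu)}\in[0,1],
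\end{equation}
where the supremum is over all such $s,\ell,\mu$ with $I_s(\mu)>0$. For any
measure $\eta$ put $F_\eta=\lambda P_\eta+(1-\lambda)Q_\eta$. Then
$\ell(F_\mu)=\lambda I_s(\mu)-\pi_\ell(\mu)$ and
$\ell(F_\nu)=(1-\lambda)I_s(\nu)-\pi_\ell(\nu)$. From \eqref{eq:lambda}, and
from \eqref{eq:max} applied to $I_s(\nu)\mu$ and $I_s(\mu)\nu$, we get
\begin{equation}\label{eq:pos}
   \ell(F_\mu)\ge0,\qquad I_s(\mu)\,\ell(F_\nu)+I_s(\nu)\,\ell(F_\mu)\ge0.
\end{equation}

\emph{Step 2: an almost extremal minorant.} Fix $\delta\in(0,1)$ and
$\epsilon>0$. We find a probability measure $\mu_0$ on $(-\infty,-2\delta]$
and $\ell_0\in\NN(0)$, carried by $J=[-3\delta,1+\delta]$, with
\begin{equation}\label{eq:anchor}
   \ell_0(F_{\mu_0})\le4\delta\epsilon.
\end{equation}
By \eqref{eq:lambda} there are $s,\ell,\mu$ with
$\ell(F_\mu)<\epsilon I_s(\mu)$. Let $\mu^j$ be the restriction of $\mu$ to
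$(s-2^{j+1},s-2^j]$, for $j\in\mathbb Z$. By finite additivity and
\eqref{eq:pos},
$$
   \sum_j\ell(F_{\mu^j})\le\ell(F_\mu)<\epsilon\sum_jI_s(\mu^j).
$$
Normalizing a suitable $\mu^j$, we obtain $\rho>0$ and a probability measure
$\mu_0$ on $[s-2\rho,s-\rho]$ with $\ell(F_{\mu_0})\le2\rho\epsilon$.

For $\alpha>0$ and $\beta\in\R$, the linear map with
$Lw_t=w_{\alpha t+\beta}$ has positive determinant and satisfies
$\varphi_{\alpha t+\beta}\circ L=\alpha\varphi_t$. By covariance,
$h\mapsto\ell(h\circ L)$ belongs to $\NN(\alpha s+\beta)$. With the image of
$\mu_0$, it satisfies the last inequality with $\alpha\rho$ in place of
$\rho$. Taking $\alpha$ small, we may therefore assume that $s-\rho=-2\delta$,
that $\rho<\delta$, and that $\ell$ is carried by $J$. With
$\theta=\rho/(2\delta)$, split
$$
  \ell=(1-\theta)\ell'+\theta\ell_0,\qquad \ell'\in\NN(-2\delta),\quad
  \ell_0\in\NN(0).
$$
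Since $\ell'(F_{\mu_0})\ge0$, we obtain \eqref{eq:anchor}.

\emph{Step 3: crossing the interval $[0,1]$.} Fix $n\ge1$, and put $t_j=j/n$
and $c_j=\delta/(t_j+\delta)\le1$. Then
$c_jw_{t_j}=c_{j+1}w_{t_{j+1}}+(c_j-c_{j+1})w_{-\delta}$. Successive
splittings give $\ell_j\in\NN(t_j)$ with
$$
   c_j\ell_j-c_{j+1}\ell_{j+1}\in(c_j-c_{j+1})\,\NN(-\delta),
   \qquad j=0,\dots,n-1.
$$
Finally, split $\ell_n$ along the expression of $w_1$ as a convex combination
of $w_{1/2}$ and $w_{1+\delta}$. This gives $m\in\NN(1/2)$ such that
$c_n\ell_n-cm$ is a positive multiple of an element of $\NN(1+\delta)$. Here
$c=\delta^2/((1+\delta)(\frac12+\delta))$ depends only on $\delta$. All these
functionals are carried by $J$.

Call $G\in\V$ \emph{positive} if every element of $\NN(s)$, for every
$s\in[-\delta,1+\delta]$, is nonnegative at $G$. By construction, a positive
$G$ satisfies
\begin{equation}\label{eq:chain}
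   0\le c\,m(G)\le c_j\ell_j(G)\le\ell_0(G),\qquad j=0,\dots,n.
\end{equation}
By \eqref{eq:pos}, $G_0=(2/\delta)F_{\mu_0}$ is positive, and
$\ell_0(G_0)\le8\epsilon$. For any measure $\nu$ on $[0,1]$, the function
$F_\nu+\|\nu\|G_0$ is positive too. To see this, split $\nu$ at $s$ and use
\eqref{eq:pos}, with $I_s(\mu_0)\ge\delta$ and $I_s(\nu)\le2\|\nu\|$.

Write $\nu=\sum_{j=1}^n\nu_j$ with $\nu_j$ living on $[t_{j-1},t_j]$. Since
$\ell_j(F_{\nu_j})\le F_{\nu_j}(w_{t_j})\le\|\nu_j\|/n$, \eqref{eq:chain}
gives
$$
   0\le c\,m(F_{\nu_j}+\|\nu_j\|G_0)\le\|\nu_j\|(1/n+8\epsilon).
$$
Summing over $j$ and using $0\le c\,m(G_0)\le8\epsilon$, we find
\begin{equation}\label{eq:small}
   |m(F_\nu)|\le c^{-1}\|\nu\|(1/n+8\epsilon).
\end{equation}
By linearity this also holds for signed measures on $[0,1]$.

\emph{Step 4: conclusion of} (a). Let $h\in\V$ and let $x,y,v$ be as in
\eqref{eq:Tl}. By covariance we may assume $x=w_0$, $y=w_1$ and $v=2w_{1/2}$.
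The second derivative of $t\mapsto h(w_t)$ is a locally finite signed measure
without atoms at $0$ and $1$. Let $\eta_1,\nu,\eta_2$ be its restrictions to
$(-4\delta,0)$, $[0,1]$ and $(1,1+4\delta)$. Taylor's formulae at $0$ and at
$1$, averaged with weights $\lambda$ and $1-\lambda$, give
$$
   h=x^*+F_\nu+Q_{\eta_1}+P_{\eta_2},\qquad
   x^*=\lambda\nabla h(w_0)+(1-\lambda)\nabla h(w_1),
$$
at all positive multiples of $w_t$ with $-4\delta<t<1+4\delta$. By Lemma
\ref{lem:loc}, \eqref{eq:small} and \eqref{eq:two},
$$
  T(h,w_{1/2})\ge m(h)\ge\langle x^*,w_{1/2}\rangle
  -c^{-1}\|\nu\|(1/n+8\epsilon)-5(\|\eta_1\|+\|\eta_2\|).
$$
Let $n\to\infty$ and $\epsilon\to0$, and then $\delta\to0$. We obtain
$T(h,v)\ge\langle x^*,v\rangle$, so $T\ge T_\lambda$.

(b) By (a), covariance under a reflection, and \eqref{eq:cov}, $T$ dominates
both $T_\lambda$ and $T_{1-\lambda}$. By \eqref{eq:Tl}, their mean dominates
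$T_{1/2}$.

(c) By (b) and antisymmetry,
$T(h,v)\ge\max\{T_{1/2}(h,v),T_{1/2}(-h,-v)\}$. Let $x,y$ be independent
points of differentiability lying strictly on opposite sides of $\R v$. Then
$v$ or $-v$ is a combination of $x,y$ with positive coefficients, so
$T(h,v)\ge\frac12\langle\nabla h(x)+\nabla h(y),v\rangle$. The supremum over
such pairs is $\widehat T(h,v)$.
\end{proof}

\begin{corollary}\label{cor:minimal}
The differences $\ominus_\lambda$, $0\le\lambda\le1$, are pairwise
incomparable, and each is minimal among all admissible differences, covariant
or not. In particular, the plane has no least admissible difference.
\end{corollary}

\begin{proof}
For $h$ and $v$ as in Example \ref{ex:plane}, $T_\lambda(h,v)$ is strictly
increasing in $\lambda$, by \eqref{eq:ex}. For the mirror image $h(-x_1,x_2)$
it is strictly decreasing, by \eqref{eq:cov}. This proves incomparability.

Apply the preceding proof to $T_\lambda$ itself. By incomparability, the
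number \eqref{eq:lambda} attached to $T_\lambda$ must be $\lambda$. Thus each
$\ell\in\NN(s)$ of $T_\lambda$ satisfies
$\pi_\ell(\mu)\le\lambda I_s(\mu)$ for $\mu$ on $(-\infty,s]$. The reflection
$w_t\mapsto w_{-t}$ exchanges $T_\lambda$ and $T_{1-\lambda}$, so also
$\pi_\ell(\nu)\le(1-\lambda)I_s(\nu)$ for $\nu$ on $[s,\infty)$. Hence
$\ell(F_\nu)\ge0$ for every measure $\nu$.

Now let $T\le T_\lambda$ be a support form, which we may assume sublinear in
both variables. Its minorants are minorants of $T_\lambda$, so every $F_\nu$
is positive. Step 3 therefore applies to $T$, with $G_0=0$ and with $\ell_0$
the evaluation at $w_0$. So does Step 4, because the change of coordinates
made there preserves the inequality $T\le T_\lambda$. Thus $T=T_\lambda$.
\end{proof}

We close by restating the dichotomy for subdifferentials. Let $\mathcal F$ be
the space of real functions on $\X$ which are q.d.\ at $0$. For
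$f\in\mathcal F$, the Michel--Penot subdifferential at $0$ has the support
function
$$
  v\longmapsto\sup_{x\in\X}\ \limsup_{t\to0^+}\frac{f(tx+tv)-f(tx)}t
  =T_{\Dem}(f'(0;\cdot),v),
$$
and so it equals $\D^{\Dem}f(0)$.

\begin{corollary}
Consider the maps $\partial^\bullet:\mathcal F\to\KK$ such that
\begin{itemize}
\item[(i)] $\partial^\bullet(f+g)\subseteq\partial^\bullet f+\partial^\bullet g$;
\item[(ii)] $\partial^\bullet(\pm\varsigma(\cdot,A))=\pm A$ for every $A\in\KK$;
\item[(iii)] $\partial^\bullet f=\{0\}$ whenever $f'(0;\cdot)=0$.
\end{itemize}
The Michel--Penot subdifferential is the least of these maps if and only if
$\dim\X\ne2$.
\end{corollary}

\begin{proof}
For every antisymmetric admissible difference, $f\mapsto\D^\ominus f(0)$
satisfies (i)--(iii). This applies to $\Dem$, and in the plane to $\hm$, which
is strictly smaller by Example \ref{ex:plane}.

Conversely, (i) and (iii) give
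$\partial^\bullet f=\partial^\bullet(f'(0;\cdot))$. By (i) and (ii), the
operation
$A\ominus B=\partial^\bullet(\varsigma(\cdot,A)-\varsigma(\cdot,B))$ is
admissible. If $\dim\X\ge3$, Theorem \ref{thm:main} applies. If $\dim\X=1$,
then $\V=\SL\cup(-\SL)$, so (ii) determines $\partial^\bullet$.
\end{proof}

\end{document}
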